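# Identification and Minimax Estimation of Distance Effect Curves without Parallel Trends between Doses

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences (DiD) studies often measure exposure to a policy by the distance to the nearest border or facility. Existing estimators of the resulting effect curve assume that outcome trends are comparable across distances, which unmeasured neighborhood factors can violate. Adjusting for location appears impossible, because location determines distance. We show that it is possible. Distance has a kink at locations with two nearest border points, and such locations occur at every distance above a geometric threshold. If location shifts trends additively and smoothly, but otherwise arbitrarily, then the shape of the effect curve is identified exactly above this threshold, which is zero for every polygonal city. We find the minimax rate with no regularity condition on the border. It is $n^{-q/(2q+3)}$ when $q=\min\{3\beta,\alpha-1,\nu-1/2\}$ is positive, where $\beta$, $\alpha$ and $\nu$ are the smoothness of the curve, the confounder and the spatially correlated error. The exponential covariance is the exact boundary of consistent estimation. After undersmoothing, standard errors that ignore spatial correlation are valid. When effects vary with location, the same estimator recovers an integral of local causal effects.

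## 1 Introduction

The effect of a local policy often depends on distance. A city's excise tax is easier to avoid near the city line, and a new clinic matters most to those who live close to it. Decision-makers need to know how much of this variation is caused by distance, since distance changes when a tax is extended or a facility is added. The difficulty is that places near a border also differ from places far from it in many unrecorded ways.

DiD designs remove the differences that are constant over time. To recover an effect curve, they must further assume that trends are comparable between exposure levels (Callaway et al., 2021). Hettinger et al. (2024) imposed this assumption conditionally on measured covariates, developed multiply robust estimators, and studied distance to the border under the Philadelphia beverage tax. They noted that placebo tests speak only indirectly to parallel trends between doses, and they left inference under spatial correlation open. Butts (2021) estimates distance curves when the untreated trend is constant in distance. Pollmann (2020) instead assumes that the sites of treatment are as good as randomly chosen among candidates.

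In spatial statistics, the usual remedy for an unmeasured confounder is to adjust for location. Gilbert et al. (2021) justified this for exposures with non-spatial variation, and observed that positivity fails when the exposure is a function of location. For a linear slope, more is known. Datta and Stein (2025) characterized consistent estimability when the exposure is a Gaussian random field, apart from a boundary case. For a fixed covariate and a known error covariance, the slope is estimable when the covariate lies outside the Cameron–Martin space of the error (Bolin and Wallin, 2026). Huang (2026) showed that no feature of a nonlinear response is estimable when the exposure is too smooth relative to the residual field. These results do not determine which parts of a nonparametric distance curve can be learned, or how quickly.

In this work, we answer both questions. Distance to the nearest border point is not differentiable on the *medial axis*, where the nearest point switches (Blum, 1967). A smooth confounder has no kink there. Each point of the axis therefore supplies a regression kink design in the sense of Card et al. (2015). An ordinary kink design identifies a derivative at one dose, but the medial axis passes through a whole interval of doses, and so identifies a curve. This use of geometry differs from boundary discontinuity designs, which estimate effects on the border itself (Cattaneo et al., 2025). We characterize the identified doses, determine the minimax rate for every border, and give confidence intervals that require no estimate of the spatial correlation. To our knowledge, the design and these results are new.

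Section 2 gives the setting and the theorems. Section 3 works through examples, Section 4 returns to excise taxes, and Section 5 discusses limitations. All proofs are in the Web Appendices.

## 2 Methods

### 2.1 Setting

Let $\Omega\subset\mathbb R^2$ be a connected open set with nonempty compact boundary. The boundary may be arbitrarily irregular. Write $F=\mathbb R^2\setminus\Omega$, and define the exposure at location $s$ as
$$D(s)=\min_{y\in F}|s-y|.$$
In one leading case $\Omega$ is a taxed city. In another, $F$ is a finite set of facilities. The study region is $W=\{s:0<D(s)<R\}$, for a finite $R$ with $0<R\le\sup D$.

Treated units ($A=1$) have locations $S_i\in W$ and outcomes $Y_{i0},Y_{i1}$ before and after the intervention. Let $\Delta Y_i=Y_{i1}-Y_{i0}$. In the notation of Hettinger et al. (2024), $Y_1^{(1,\delta)}$ is the potential outcome under exposure $\delta$, the superscript $(0,\emptyset)$ denotes no intervention, and the effect curve is
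$$\Psi(\delta)=E[Y_1^{(1,\delta)}-Y_1^{(0,\emptyset)}\mid A=1].$$
Our target is the effect of distance itself,
$$\Theta=\Psi(\delta_2)-\Psi(\delta_1),\qquad 0<\delta_1<\delta_2<R.$$
Let $\mu(\delta,s)=E[Y_1^{(1,\delta)}-Y_0^{(0,\emptyset)}\mid A=1,S=s]$ be the mean counterfactual trend at location $s$.

**Assumption 1 (Consistency and No Anticipation).** For treated units, $Y_{i0}=Y_{i0}^{(0,\emptyset)}$ and $Y_{i1}=Y_{i1}^{(1,D(S_i))}$.

**Assumption 2 (Smooth Spatial Confounding).** $\mu$ is continuously differentiable on $(0,R)\times W$.

**Assumption 3 (Common Shape).** $\mu(\delta,s)=\theta(\delta)+g(s)$ for unknown functions $\theta$ and $g$.

Under Assumption 3, $\Theta=\theta(\delta_2)-\theta(\delta_1)$. The function $g$ collects all local influences on the trend, measured or not. Unconditional parallel trends between doses would require $E[g(S)\mid A=1,D=\delta]$ to be constant in $\delta$, and we impose no such condition. Positivity given location fails completely. Assumption 3 does exclude effect modification by location, and Theorems 1(a) and 3 describe what survives without it.

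### 2.2 Identification

The mean observed trend is $m(s)=\mu(D(s),s)$. Suppose that locations have full support in $W$. We call a quantity *identified* if it is determined by $m$.

Let $\Gamma(s)$ be the set of points of $F$ nearest to $s$. Define the medial axis and its lowest level by
$$\Sigma=\{s\in\Omega:\Gamma(s)\text{ has at least two points}\},\qquad \rho=\inf_{s\in\Sigma}D(s),$$
with $\rho=\infty$ if $\Sigma$ is empty. The number $\rho$ is the reach of $F$ (Federer, 1959). It depends only on the map.

**Theorem 1 (Exact Identification).** *Suppose Assumptions 1 and 2 hold.*

*(a) For $s\in W$, the local causal response $\partial_\delta\mu(D(s),s)$ is identified if and only if $s$ lies in the closure of $\Sigma$. If $y\ne y'$ belong to $\Gamma(s)$ and $e=(y-y')/|y-y'|$, then*
$$\partial_\delta\mu(D(s),s)=\lim_{r\downarrow0}\frac{2m(s)-m(s+re)-m(s-re)}{2D(s)-D(s+re)-D(s-re)}.\tag{1}$$

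*(b) If Assumption 3 also holds, then $\Theta$ is identified if and only if $\delta_1\ge\rho$.*

Web Appendix A contains the proof. Every simple polygon has a convex corner, and the bisector near that corner belongs to $\Sigma$. Thus $\rho=0$ for a polygonal city, and the entire shape of the curve is identified without a control group. For two or more facilities, $\rho$ is half the distance between the closest pair.

Controls are needed only for the level of the curve. If $\rho=0$ and $\theta$ is bounded, then
$$\Psi(\delta)=ATT+\theta(\delta)-E[\theta(D)\mid A=1],$$
where $ATT=E[Y_1-Y_1^{(0,\emptyset)}\mid A=1]$. The usual parallel trends assumption for a *binary* intervention then identifies all of $\Psi$.

Formula (1) needs differentiability only at $s$. It therefore tolerates jumps in $g$, for example at neighborhood lines, provided that they meet the axis at a null set of levels. The theorem may also be applied within covariate strata whose locations fill $W$, which allows measured effect modifiers.

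### 2.3 Kink-Corrected Estimator

We now condition on the locations of $n$ treated units in the fixed region $W$. Divide the plane into squares $Q$ of side $r_n=n^{-1/2}\log n$, and let $N_Q$ count the units in $Q$.

**Assumption 4 (Spatial Coverage).** For constants $c_0,C_0>0$, every square has $N_Q\le C_0nr_n^2$, and every square contained in $W$ has $N_Q\ge c_0nr_n^2$.

By Chernoff's inequality, this holds almost surely for large $n$ if locations are drawn independently from a density that is bounded above and away from zero on $W$.

**Assumption 5 (Spatially Correlated Errors).** For constants $L\ge3$ and $\nu>0$,
$$\Delta Y_i=m(S_i)+U(S_i)+\varepsilon_i.$$
The $\varepsilon_i$ are centered and independent of each other and of $U$, with $E\varepsilon_i^2\ge1/L$ and $E\varepsilon_i^4\le L$. The vector $(U(S_i))_i$ is centered, and its covariance matrix is at most $LM_\nu$ in the positive semidefinite order, where
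$$(M_\nu)_{ij}=\int_{\mathbb R^2} e^{\mathrm i\xi\cdot(S_i-S_j)}(1+|\xi|^2)^{-\nu-1}d\xi .$$

The matrix $M_\nu$ is a Matérn covariance of smoothness $\nu$. The field $U$ need not be Gaussian or stationary, and we observe one realization of it. We write $\nu=\infty$ for the case $U=0$.

Let $\|f\|_{(\alpha)}$ be the Hölder norm, which bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constant of the highest ones. Thus $\alpha=1$ means Lipschitz. For $\alpha,\beta\ge1$, let $\mathcal P$ be the set of distributions satisfying Assumption 5 with $m=\theta\circ D+g$, where $\|\theta\|_{(\beta)}\le L$ on $\mathbb R$ and $\|g\|_{(\alpha)}\le L$ on $\mathbb R^2$.

Fix $\rho<\delta_1<\delta_2<R$ and put $I=[\delta_1,\delta_2]$. Choose $I'=[\underline\delta,\bar\delta]\subset(0,R)$ with $I$ in its interior. Lemma 1 in Web Appendix A provides, for each $t\in I$, an axis point $s_t$ with $D(s_t)=t$ whose kink is bounded below uniformly in $t$. Given a bandwidth $h$ and an integer $k\ge1$, the estimator has four steps.

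1. **Average.** Let $\hat m(s)$ be the mean of $\Delta Y_i$ over the square containing $s$.

2. **Form a naive profile.** Fix a disc $B_0\subset\{\bar\delta<D<R\}$ and a Borel choice $p(x)\in\Gamma(x)$. Along the ray $\gamma_x(t)=p(x)+t\{x-p(x)\}/D(x)$, we have $D(\gamma_x(t))=t$ for $0\le t\le D(x)$. For a function $f$, set
$$\mathcal Gf(t)=\frac1{|B_0|}\int_{B_0}f(\gamma_x(t))\,dx,\qquad t\in I'.$$

3. **Build kink filters.** On the disc $B(s_t,h)$, take a second difference across the axis, remove its polynomial fit of degree $k$, and rescale to obtain $\ell_t$ with $\int\ell_tD=1$. Web Appendix B gives the formula, together with a weight $\omega(t)$ that compensates for curvature of the profile. Neither depends on the outcomes, and $\omega\equiv1$ when $k=1$.

4. **Correct the naive contrast.** Let $K$ be a bounded kernel on $[-1,1]$ with $\int KP=P(0)$ for polynomials $P$ of degree at most $k$, and let $K_b=b^{-1}K(\cdot/b)$. Set $\hat\Theta_h=\mathcal T_h\hat m$, where
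$$\begin{aligned}\mathcal T_hf={}&\int\{K_{h^3}(t-\delta_2)-K_{h^3}(t-\delta_1)\}\,\mathcal Gf(t)\,dt\\&+\int_I\omega(t)\int\ell_t(s)\{f(s)-\mathcal Gf(D(s))\}\,ds\,dt .\end{aligned}\tag{2}$$

The naive profile of $m$ is $\theta+\mathcal Gg$, so $\mathcal Gg$ is its confounding bias. The residual surface $g-(\mathcal Gg)\circ D$ no longer contains $\theta$. Its kink at $s_t$ measures $-(\mathcal Gg)'(t)$, and the second line of (2) adds up these kinks to cancel the bias.

**Theorem 2 (Minimax Rate for Every Border).** *Let $\rho<\delta_1<\delta_2<R$, suppose Assumption 4 holds, and put*
$$q=\min\{3\beta,\ \alpha-1,\ \nu-\tfrac12\}.$$
*Then, as $n\to\infty$,*
$$\inf_{\hat\Theta}\sup_{\mathcal P}\{E(\hat\Theta-\Theta)^2\}^{1/2}\asymp\begin{cases}n^{-q/(2q+3)},&\alpha>1\text{ and }\nu>1/2,\\(\log n)^{-1/2},&\alpha>1\text{ and }\nu=1/2,\\1,&\alpha=1\text{ or }\nu<1/2.\end{cases}$$
*The first rate is attained by $\hat\Theta_h$ with $k>q$ and $h=n^{-1/(2q+3)}$. The second is attained by averaging $\hat\Theta_h$, with $k=1$, over the powers of two $h\in[n^{-1/4},n^{-1/8}]$.*

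Web Appendix C contains the proof. The upper and lower bounds hold for each fixed $\Omega$. The shape of the border affects the constants and the threshold $\rho$, but a square and a Koch snowflake have the same rate.

The exponent can be read as follows. A strip of width $h$ holds about $nh$ units, so a change in slope is measured with variance $1/(nh^3)$. A confounder can imitate a kink of size $h^{\alpha-1}$. A Matérn field produces false kinks of size $h^{\nu-1}$, which average down to $h^{\nu-1/2}$ along the axis.

When $\alpha\ge3\beta+1$ and $\nu\ge3\beta+1/2$, the rate is $n^{-\beta/(2\beta+1)}$. This is the rate of an experiment that assigns distances at random to independent units.

The estimator keeps a causal meaning if Assumption 3 is false. Define
$$\Theta^*=\int_{\delta_1}^{\delta_2}\partial_\delta\mu(t,s_t)\,dt.$$
This adds up the effects of small increases in distance, each evaluated at the chosen axis location for that distance. It equals $\Theta$ under Assumption 3.

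**Theorem 3 (Robustness to Effect Modification).** *Let $\rho<\delta_1<\delta_2<R$, and suppose Assumptions 1, 4 and 5 hold. Let $\mu$ be the restriction of any function on $\mathbb R^3$ with $\|\mu\|_{(\alpha)}\le L$, and suppose that $q^*=\min\{\alpha-1,\nu-1/2\}>0$.*

*(a) For every $k\ge1$ and $h=n^{-\zeta}$ with $0<\zeta<1/3$, we have $\hat\Theta_h\to\Theta^*$ in mean square.*

*(b) If $q^*<1$, the minimax rate for $\Theta^*$ in this model is $n^{-q^*/(2q^*+3)}$. It is attained with $k=1$ and $h=n^{-1/(2q^*+3)}$.*

Web Appendix D contains the proof.

### 2.4 Uncertainty Quantification

The estimator is linear: $\hat\Theta_h=\sum_ia_i\Delta Y_i$, with $a_i=\mathcal T_h(1_Q)/N_Q$ for $S_i\in Q$. Let $\hat\sigma_Q^2$ be the sample variance of $\Delta Y_i$ within $Q$. Treating the units as independent gives the variance estimator
$$\hat V=\sum_{Q:\,\mathcal T_h(1_Q)\ne0}\mathcal T_h(1_Q)^2\,\hat\sigma_Q^2/N_Q .$$

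**Theorem 4 (Inference under Unknown Spatial Correlation).** *In the setting of Theorem 2, let $k>q>0$, $nh^{2q+3}\to0$ and $nh^3\ge\log^2n$. Then, uniformly over $\mathcal P$,*
$$(\hat\Theta_h-\Theta)/\hat V^{1/2}\xrightarrow{d}N(0,1)\qquad\text{and}\qquad\hat V=O_p\{(nh^3)^{-1}\}.$$

Web Appendix E contains the proof. The interval $\hat\Theta_h\pm1.96\,\hat V^{1/2}$ thus has uniform asymptotic coverage of 95% for the unsmoothed causal contrast. Its width can be brought within any diverging factor of the minimax rate. No correlation range has to be estimated, because the weights that remove $g$ also make the contribution of $U$ negligible.

## 3 Analytical Examples

### 3.1 A Square City and a Round City

Let $\Omega=(-1,1)^2$, so that $D(s)=1-\max(|s_1|,|s_2|)$ and $\Sigma$ consists of the diagonals. Suppose that distance has no effect, but that the center of the city is prospering: $\theta=0$ and $g(s)=-|s|^2$. With uniform locations,
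$$E[\Delta Y\mid D=\delta]=-\tfrac43(1-\delta)^2 .$$
An estimator that relies on parallel trends between doses converges to this spurious curve, which resembles cross-border shopping.

Now compare the east–west slope of $m$ on the two sides of the diagonal at $(1-\delta,1-\delta)$. On the northern side, moving east does not change $D$, and the slope is $\partial_1g$. On the eastern side, it is $\partial_1g-\theta'(\delta)$. The difference is $\theta'(\delta)$, whatever $g$ may be.

If $\Omega$ is the unit disc, the same confounder equals $-(1-D)^2$ and cannot be told apart from an effect. Here $\rho=1$, and Theorem 1 confirms that no contrast is identified. The same failure occurs for rings around a single facility. A second facility restores identification beyond half the distance between the two.

### 3.2 Rates

Table 1 evaluates Theorem 2 at $\beta=2$. Its last row matches the $n^{-2/5}$ rate that Hettinger et al. (2024) obtain for independent units with all confounders measured.

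**Table 1.** Minimax rates for $\beta=2$. If $\alpha$ and $\nu$ fall in different rows, the slower rate applies.

| Confounder $\alpha$ | Error field $\nu$ | Rate |
|---|---|---|
| $1$ | below $1/2$ | no uniform consistency |
| – | $1/2$ (exponential) | $(\log n)^{-1/2}$ |
| $2$ | $3/2$ | $n^{-1/5}$ |
| $3$ | $5/2$ | $n^{-2/7}$ |
| $4$ | $7/2$ | $n^{-1/3}$ |
| at least $7$ | at least $13/2$ | $n^{-2/5}$ |

## 4 Implications for Studies of Excise Taxes

A central finding of Hettinger et al. (2024) is the contrast between the effects of the Philadelphia tax at two and five miles from a non-taxed area. This is a parameter of the form $\Theta$. For a polygonal city, Assumptions 1–3 identify it even if income, transit access and neighborhood change are all unmeasured. They also identify $g$ up to a constant. Parallel trends between doses therefore becomes a testable restriction within this model, using only the two periods of the study.

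We have not reanalyzed those data. They consist of 140 treated pharmacies located by zip code, which is too coarse to measure kinks. The design calls for dense geocoded records, such as household purchases or property transactions. It also indicates where data are valuable: near locations that are equally far from two parts of the border.

## 5 Discussion

We have shown that the geometry of a distance exposure can take the place of parallel trends between doses and of positivity, and that it permits inference under spatial correlation. The identified doses, the smoothness thresholds and the rates are all sharp.

Our assumptions are not nested with those of Hettinger et al. (2024), so the two approaches can serve as checks on each other. The most important requirement is that the policy act through the distance to the *nearest* point of $F$. If consumers blend several exits, the kink is rounded off. Inequality (B4) limits the damage: changing each mean trend by at most $\epsilon$ moves the estimate by at most $C\epsilon/h$. The method also cannot separate the policy from a simultaneous change that acts through the same distance. Without Assumption 3, it recovers effects at axis locations rather than the population contrast.

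Several questions remain open. The bandwidth uses the smoothness $q$, and we have not studied adaptation or finite-sample performance. Theorem 3 gives the exact rate only for $q^*<1$. Travel times on a road network, where the nearest exit switches at only finitely many places, would need a different analysis.

## Web Appendix A: Proof of Theorem 1

The function $D$ is 1-Lipschitz on $\mathbb R^2$. We will repeatedly use the finite convex function
$$\Phi(x)=\tfrac12\{|x|^2-D(x)^2\}=\sup_{y\in F}\{x\cdot y-\tfrac12|y|^2\}.$$
By Danskin's theorem, $\partial\Phi(x)$ is the convex hull of $\Gamma(x)$. Hence $D$ is differentiable with a unit gradient at each point of $\Omega\setminus\Sigma$, and it is continuously differentiable on every open subset of $\Omega\setminus\Sigma$.

Suppose that $y\ne y'$ lie in $\Gamma(s)$. Put $t=D(s)$, $e=(y-y')/|y-y'|$ and $\kappa_s=|y-y'|/(2t)$. Since $y$ and $y'$ are equidistant from $s$,
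$$|s+re-y|^2=|s-re-y'|^2=t^2-2\kappa_str+r^2.$$
The inequality $\sqrt{t^2+x}\le t+x/(2t)$ then gives
$$2D(s)-D(s+re)-D(s-re)\ge2\kappa_sr-r^2/t.\tag{A1}$$

Connectedness of the medial axis is due to Lieutier (2004), and Chazal and Lieutier (2005) studied a quantitative version of the axis. We prove the form that we need directly, using a proximal map in the spirit of Cannarsa et al. (2017).

**Lemma 1.** *If $\rho<\delta_1<\delta_2<R$, there are $\lambda>0$ and a Borel map $t\mapsto(s_t,y_t,y_t')$ on $[\delta_1,\delta_2]$ such that $D(s_t)=t$, $y_t,y_t'\in\Gamma(s_t)$ and $|y_t-y_t'|\ge\lambda$.*

*Proof.* First let $\Omega$ be bounded, and write $\Lambda(x)=\operatorname{diam}\Gamma(x)$. For $0\le\tau<1$, let $J_\tau(z)$ minimize
$$x\mapsto\tfrac12(1-\tau)|x|^2+\tau\Phi(x)-z\cdot x .$$
By strong convexity, $J_\tau(z)$ is unique and jointly continuous in $(\tau,z)$. Also $J_0(z)=z$.

The point $x=J_\tau(z)$ satisfies $z=(1-\tau)x+\tau\bar y$ for some convex combination $\bar y=\sum p_iy_i$ of points of $\Gamma(x)$. Put $v=\sum p_i|y_i-\bar y|^2$, so that $v\le\Lambda(x)^2$. For every $w$, we have $\sum p_i|w-y_i|^2=|w-\bar y|^2+v$. Therefore
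$$D(x)^2=|x-\bar y|^2+v,\qquad D(z)^2\le|z-\bar y|^2+v.\tag{A2}$$

Let $y\in\Gamma(z)$. By (A2), the affine function $w\mapsto|w-y|^2-|w-\bar y|^2$ is at least $v$ at $x$ and at most $v$ at $z$. For $\tau>0$ it is therefore at most $v$ at $\bar y$, which means $|y-\bar y|^2\le v$. Furthermore, $|z-\bar y|=(1-\tau)|x-\bar y|\le(1-\tau)\max D$. We conclude that, for all $0\le\tau<1$,
$$\Lambda(J_\tau(z))\ge\tfrac12\Lambda(z),\qquad\Lambda(J_\tau(z))^2\ge D(z)^2-(1-\tau)^2(\max D)^2.\tag{A3}$$

Choose $z_0\in\Sigma$ with $D(z_0)<\delta_1$, and let $z_1$ maximize $D$. Then $z_1\in\Sigma$, because $D$ cannot have a unit gradient at a maximum. Join $z_0$ to $z_1$ by a path in $\Omega$, and let $\epsilon>0$ be the minimum of $D$ on this path. Choose $\tau^*<1$ with $(1-\tau^*)\max D\le\epsilon/2$.

Form a new path in three parts. Follow $J_\tau(z_0)$ as $\tau$ rises from $0$ to $\tau^*$. Then follow the image of the old path under $J_{\tau^*}$. Finally follow $J_\tau(z_1)$ as $\tau$ falls to $0$. By (A3), every point of the new path has
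$$\Lambda\ge\lambda:=\tfrac12\min\{\Lambda(z_0),\Lambda(z_1),\epsilon\}.$$
The path runs from $z_0$ to $z_1$, so $D$ takes every value in $[\delta_1,\delta_2]$ on it.

If $\Omega$ is unbounded, then $F\subset B(0,M)$ for some $M$. Apply the bounded case to the connected set $\Omega\cap B(0,M+4R)$, whose distance function reaches $2R$. A point of this set at a level below $R$ either has $|s|<M+R$ and keeps its original nearest points, or has $|s|>M+3R$ and a unique nearest point on the circle. The two medial axes therefore agree below level $R$.

In both cases, the admissible quadruples $(t,s,y,y')$ form a compact set. Taking the lexicographically smallest one for each $t$ gives a Borel map. ∎

*Proof of (a).* At $s\in\Sigma\cap W$, differentiability of $\mu$ and the Lipschitz property of $D$ give
$$m(s\pm re)=m(s)\pm re\cdot\nabla_s\mu+\partial_\delta\mu\cdot\{D(s\pm re)-D(s)\}+o(r).$$
The terms in $\nabla_s\mu$ cancel in the numerator of (1). By (A1), the denominator is at least $\kappa_sr$ for small $r$. This proves (1), and continuity extends identification to the closure of $\Sigma$.

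If $s$ is outside that closure, take a smooth $\chi$ with $\chi(s)=1$ and compact support in $W\setminus\overline\Sigma$. Adding $\{\delta-D(\cdot)\}\chi(\cdot)$ to $\mu$ preserves both Assumption 2 and $m$, but raises the local response at $s$ by one.

*Proof of (b).* By Lemma 1 and (1), $\theta'$ is identified on $(\rho,R)$. Integration identifies $\Theta$ when $\delta_1\ge\rho$.

If $\delta_1<\rho$, choose a smooth $\phi$ whose derivative has integral one and compact support in $(\delta_1,\min\{\rho,\delta_2\})$. Then $\phi\circ D$ is continuously differentiable on $W$. Replacing $(\theta,g)$ by $(\theta+\phi,g-\phi\circ D)$ preserves $m$ and raises $\Theta$ by one. ∎

## Web Appendix B: Construction and Properties of the Estimator

From here on, $h$ is sufficiently small and $n$ is sufficiently large. Constants $c,C>0$ may depend on the geometry and on all fixed parameters. They do not depend on $n$, $h$, $t$ or the distribution. Let $W'=\{D\in I'\}$, a compact subset of $W$. The functional $\mathcal T_h$ uses only values on $W'$.

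### The profile

Clearly $\mathcal G(\phi\circ D)=\phi$. The next lemma uses the contraction argument of Kneser (1951).

**Lemma 2.** *We have $\|\mathcal Gf\|_{L_2(I')}\le C\|f\|_{L_2(W')}$ and $\|\phi\circ D\|_{L_2(W')}\le C\|\phi\|_{L_2(I')}$.*

*Proof.* For $0<v\le1$, let $\pi_v(x)=vx+(1-v)p(x)$, so that $D(\pi_v(x))=vD(x)$. Since $p(x)\in\partial\Phi(x)$, the map $p$ is monotone, and so $|\pi_v(x)-\pi_v(x')|\ge v|x-x'|$. It follows that $|\pi_v^{-1}(E)|\le v^{-2}|E|$ for every Borel set $E$.

Jensen's inequality and the substitution $t=vD(x)$ give
$$\int_{I'}(\mathcal Gf)^2\le\frac R{|B_0|}\int_{\underline\delta/R}^1\int_{B_0}(f^21_{W'})(\pi_v(x))\,dx\,dv\le C\int_{W'}f^2 .$$

For a Borel set $E\subset I'$, we have $|\{D\in E\}|\le v^{-2}|\{D\in vE\}|$. Integrating over $v\in[1/2,1]$ yields
$$\tfrac12|\{D\in E\}|\le4\int_W\big|\{v\in[\tfrac12,1]:D(s)/v\in E\}\big|\,ds\le4|W||E|/\underline\delta .$$
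This proves the second inequality. ∎

### The filters

Let $\kappa=\lambda/(2R)\le1$, $e_t=(y_t-y_t')/|y_t-y_t'|$ and $B_t=B(s_t,h)$. Put $r=\eta h$, where the constant $\eta\le1/2$ will be chosen below. Until then, constants do not depend on $\eta$.

With $\upsilon$ the uniform density on $B(0,\kappa r/8)$, define
$$\ell_t^0(s)=r^{-1}\{2\upsilon(s-s_t)-\upsilon(s-s_t-re_t)-\upsilon(s-s_t+re_t)\}.$$
This function is supported in $B(s_t,2r)$, has $L_1$ norm at most $4/r$, and annihilates affine functions. For $r\le\kappa\delta_1$, (A1) and the Lipschitz property give
$$\int\ell_t^0D\ge r^{-1}(\kappa r-4\kappa r/8)=\kappa/2.$$

For a polynomial $P$ of degree at most $k$, Taylor's theorem and the equivalence of norms on polynomials give
$$\Big|\int\ell_t^0P\Big|\le Cr\sup_{B_t}|\nabla^2P|\le Crh^{-3}\|P\|_{L_2(B_t)}.$$
Let $P_t$ be the $L_2(B_t)$ projection of $\ell_t^0$ onto these polynomials. Taking $P=P_t$ gives $\|P_t\|_{L_2(B_t)}\le Crh^{-3}$, and hence $\sup_{B_t}|P_t|\le C\eta h^{-3}$.

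Put $\ell_t^1=\ell_t^0-P_t1_{B_t}$. Since $|D-t|\le h$ on $B_t$, for small $\eta$ we have
$$\int\ell_t^1D=\int\ell_t^1(D-t)\ge\kappa/2-C\eta\ge\kappa/4 .$$
Define $\ell_t=\ell_t^1/\int\ell_t^1D$. It annihilates polynomials of degree at most $k$ and satisfies
$$|\ell_t|\le C(\eta h)^{-3},\qquad\int\ell_tD=1,\qquad\Big|\int\ell_t(D-t)^j\Big|\le C\eta h^{j-1}\quad(2\le j\le k).\tag{B1}$$
For the last bound, $\ell_t^0$ contributes at most $(4/r)(2r)^j$ and $P_t$ contributes at most $C\eta h^{j-1}$.

### The weight

The moments in (B1) are small but need not vanish. We remove their effect jointly across levels.

Let $I_t=[t,t+h]$ if this interval lies in $I$, and let $I_t=[t-h,t]$ otherwise. Let $\mathcal E(t,\cdot)$ be the polynomial of degree less than $k$ on $I_t$, extended by zero, such that
$$\int\mathcal E(t,t')P'(t')\,dt'=\int\ell_t\,P(D)-P'(t)\tag{B2}$$
for all univariate polynomials $P$ of degree at most $k$. It exists and is unique because the right side is a linear functional of $P'$.

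Expanding $P$ about $t$ and using (B1) bounds the right side by $C\eta\sup_{I_t}|P'|$. Taking $P'=\mathcal E(t,\cdot)$ and using the equivalence of norms gives $|\mathcal E(t,t')|\le C\eta/h$. The kernel vanishes for $|t-t'|>h$. The operator $\mathcal Ez(t)=\int\mathcal E(t,t')z(t')dt'$ therefore has norm at most $C\eta$ on both $L_1(I)$ and $L_\infty(I)$.

Now fix $\eta$ so that these norms are at most $1/2$. With $\mathcal E^*$ the adjoint, define $\omega=\sum_{j\ge0}(-\mathcal E^*)^j1$. Then $|\omega|\le2$ and
$$\int_I\omega\,(z+\mathcal Ez)=\int_Iz\qquad\text{for all }z\in L_1(I).\tag{B3}$$
Taking $P$ linear in (B2) shows that $\mathcal E1=0$, and that $\mathcal E=0$ if $k=1$.

### Bounds on the functional

Fix a radial Schwartz function $\varphi$ whose Fourier transform takes values in $[0,1]$, equals one on $\{|\xi|\le1\}$, and vanishes on $\{|\xi|\ge2\}$. Write $\varphi_h=h^{-2}\varphi(\cdot/h)$.

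For $f$ in the Sobolev space $H^{3/2}(\mathbb R^2)$, write $f=\sum_{j\ge0}f_j$. Here $f_0$ contains the frequencies $|\xi|\le1$, and $f_j$ contains $2^{j-1}<|\xi|\le2^j$. If $v$ has frequencies at most $2^j$, then $v=v*\varphi_{2^{-j}}$, and Cauchy–Schwarz gives
$$\sup_{B(s,2^{1-j})}v^2\le C\,2^{2j}\int(1+2^j|s-s'|)^{-4}v(s')^2ds'.\tag{M}$$
In particular, $\|v\|_\infty\le C2^j\|v\|_2$, so the series for $f$ converges uniformly.

**Lemma 3.** *For $1\le\alpha,\beta\le k+1$,*
$$|\mathcal T_hf|\le C\min\{h^{-1}\|f\|_{L_\infty(W')},\ h^{-3/2}\|f\|_{L_2(W')}\},\tag{B4}$$
$$|\mathcal T_h(\theta\circ D)-\theta(\delta_2)+\theta(\delta_1)|\le Ch^{3\beta}\|\theta\|_{(\beta)},\tag{B5}$$
$$|\mathcal T_hg|\le Ch^{\alpha-1}\|g\|_{(\alpha)}.\tag{B6}$$
*For $f\in H^{3/2}$,*
$$|\mathcal T_hf|\le C\sum_{j\ge0}\min\{(2^jh)^k,(2^jh)^{-3/2}\}\,2^{3j/2}\|f_j\|_2.\tag{B7}$$

*Proof.* Put $w=\int_I\omega(t)\ell_t\,dt$. By (B1), $\|\ell_t\|_1\le C/h$, and so $\|w\|_1\le C/h$. Only levels with $|t-D(s)|\le h$ contribute to $w(s)$, so $\|w\|_\infty\le Ch^{-2}$. Thus $\|w\|_2^2\le Ch^{-3}$. We also have $\|K_{h^3}\|_1\le C$ and $\|K_{h^3}\|_2^2\le Ch^{-3}$. With Lemma 2, these bounds give (B4).

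For $f=\theta\circ D$, the second line of (2) vanishes, and (B5) is the usual bound on kernel bias.

Next let $f$ be smooth with bounded derivatives, and put $G=\mathcal Gf$. Define
$$\mathcal N(s)=\sup_{B(s,h)}|\nabla^{k+1}f|,\qquad\bar{\mathcal N}(t)=\frac1{|B_0|}\int_{B_0}\mathcal N(\gamma_x(t))\,dx .$$
Since $\ell_t$ annihilates polynomials, $|\int\ell_tf|\le Ch^k\mathcal N(s_t)$.

The rays are straight and have unit speed, so $|G^{(k+1)}|\le C\bar{\mathcal N}(t)$ on $[t-h,t+h]$. On that interval, the degree-$k$ Taylor polynomial $P$ of $G$ at $t$ satisfies $|G-P|\le Ch^{k+1}\bar{\mathcal N}(t)$ and $|G'-P'|\le Ch^k\bar{\mathcal N}(t)$. By (B2),
$$\Big|\int\ell_t\,G(D)-G'(t)-\mathcal EG'(t)\Big|\le Ch^k\bar{\mathcal N}(t).$$

Multiply by $\omega$, integrate, and use (B3). Up to the remainders just bounded, the second line of (2) equals $-\{G(\delta_2)-G(\delta_1)\}$. The first line equals $G(\delta_2)-G(\delta_1)$ up to kernel bias. Hence
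$$|\mathcal T_hf|\le Ch^{3k+3}\sup\mathcal N+Ch^k\int_I\{\mathcal N(s_t)+\bar{\mathcal N}(t)\}\,dt.\tag{B8}$$

For (B6), use the standard bounds
$$\|g-g*\varphi_h\|_\infty\le Ch^\alpha\|g\|_{(\alpha)},\qquad\|\nabla^{k+1}(g*\varphi_h)\|_\infty\le Ch^{\alpha-k-1}\|g\|_{(\alpha)}.$$
Apply (B4) to $g-g*\varphi_h$ and (B8) to $g*\varphi_h$.

For (B7), the terms with $2^jh>1$ follow from (B4). Suppose that $2^jh\le1$, and form $\mathcal N$ from $f_j$. Let $\gamma$ be $t\mapsto s_t$ or any of the rays. Since $D(\gamma(t))=t$, we have $|\gamma(t)-s'|\ge|t-D(s')|$, and therefore
$$\int_I(1+2^j|\gamma(t)-s'|)^{-4}dt\le C2^{-j}.$$
Inequality (M) now gives
$$\int_I\mathcal N(\gamma(t))^2dt\le C2^j\|\nabla^{k+1}f_j\|_2^2\le C2^{j(2k+3)}\|f_j\|_2^2,\qquad\sup\mathcal N\le C2^{j(k+2)}\|f_j\|_2 .$$
Substituting in (B8) yields $|\mathcal T_hf_j|\le C(2^jh)^k2^{3j/2}\|f_j\|_2$. ∎

For large $n$, every square that meets $W'$ lies in $W$. On such a square $Q$, let $\bar f$ equal the average of $f(S_i)$ over $S_i\in Q$. Then $\sum_ia_if(S_i)=\mathcal T_h\bar f$.

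**Lemma 4.** *We have $\sum_ia_i^2\le C/(nh^3)$. If $f$ is Lipschitz, then $|\mathcal T_h(\bar f-f)|\le Cr_nh^{-1}\|f\|_{(1)}$. If $f\in H^{3/2}$, then $|\mathcal T_h(\bar f-f)|\le Cr_nh^{-5/4}\|f\|_{H^{3/2}}$.*

*Proof.* The functions $1_Q/r_n$ are orthonormal. Assumption 4, Bessel's inequality and (B4) give
$$\sum_ia_i^2\le(c_0n)^{-1}\sum_Q\mathcal T_h(1_Q/r_n)^2\le C/(nh^3).$$
The Lipschitz bound follows at once from (B4).

Now let $\|f\|_{H^{3/2}}\le1$, so that $\|f_j\|_2\le C2^{-3j/2}$. On $W'$,
$$\|\bar f_j-f_j\|_\infty\le Cr_n\|\nabla f_j\|_\infty\le Cr_n2^{j/2}.$$
We also have
$$\|\bar f_j-f_j\|_2\le Cr_n2^j\|f_j\|_2\le Cr_n2^{-j/2}.$$
When $2^jr_n\le1$, this follows by applying (M) to $\nabla f_j$ and integrating over $s$. When $2^jr_n>1$, it follows because (M) gives $\|\bar f_j\|_2^2\le r_n^2\sum_Q\sup_Qf_j^2\le Cr_n^22^{2j}\|f_j\|_2^2$. By (B4),
$$|\mathcal T_h(\bar f-f)|\le Cr_n\sum_j\min\{2^{j/2}h^{-1},\,2^{-j/2}h^{-3/2}\}\le Cr_nh^{-5/4}.\qquad∎$$

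## Web Appendix C: Proof of Theorem 2

By Fourier duality, with a suitable normalization of the Sobolev norm, every vector $a$ satisfies
$$a^\top M_\nu a=\sup\Big\{\Big(\sum_ia_if(S_i)\Big)^2:\|f\|_{H^{\nu+1}}\le1\Big\}.\tag{C1}$$

### Upper bounds

Suppose that $q>0$. Lowering the smoothness indices only enlarges the model, up to a change in $L$. We may therefore take $\alpha=q+1$, $\beta=\max\{1,q/3\}$ and $\nu=q+1/2$. Decompose the error as
$$\hat\Theta_h-\Theta=(\mathcal T_h\bar m-\Theta)+\sum_ia_iU(S_i)+\sum_ia_i\varepsilon_i .$$

Since $m$ is Lipschitz, (B5), (B6) and Lemma 4 give
$$|\mathcal T_h\bar m-\Theta|\le C(h^q+r_n/h).\tag{C2}$$

If $\|f\|_{H^{\nu+1}}\le1$, then $2^{3j/2}\|f_j\|_2\le C2^{-jq}$. Because $q<k$, (B7) gives $|\mathcal T_hf|\le Ch^q$. By Lemma 4, (C1) and Assumption 5,
$$\Big\{E\Big(\sum_ia_iU(S_i)\Big)^2\Big\}^{1/2}\le C(h^q+r_nh^{-5/4}).\tag{C3}$$

The third term has variance at most $C/(nh^3)$ by Lemma 4. Finally,
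$$r_nh^{-5/4}=(nh^3)^{-1/2}\,h^{1/4}\log n.\tag{C4}$$
Choosing $h=n^{-1/(2q+3)}$ gives the first rate.

Now let $\nu=1/2$ and $\alpha>1$. We may take $\alpha\le2$ and $\beta=1$. The average is over $J\asymp\log n$ bandwidths. For each of them, the bias, the discretization bounds of Lemma 4 and the independent noise are $O(n^{-c})$.

For $h=2^{-l}$, the right side of (B7) is the convolution of a summable sequence with the square-summable sequence $(2^{3j/2}\|f_j\|_2)_j$. Young's inequality gives $\sum_h|\mathcal T_hf|^2\le C\|f\|^2_{H^{3/2}}$, and so
$$\Big|J^{-1}\sum_h\mathcal T_hf\Big|\le CJ^{-1/2}\|f\|_{H^{3/2}}.$$
By (C1), the field contributes $O(J^{-1/2})$ to the root mean squared error. This gives the second rate.

In the remaining cases, the estimator zero has bounded risk.

### Lower bounds

Choose a smooth $\psi$ with compact support in $(0,R)$ and $\psi(\delta_2)-\psi(\delta_1)=1$. Then $u=\psi\circ D$ is Lipschitz on $\mathbb R^2$ and has compact support. Put $u_h=u*\varphi_h$. For $h\le1$ and $\alpha\ge1$,
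$$\|u-u_h\|_\infty\le Ch,\qquad\|u_h\|_{(\alpha)}\le Ch^{1-\alpha}.$$
The next lemma shows that no border produces more roughness, in order of magnitude, than a single straight crease.

**Lemma 5.** *For $h\le1$ and finite $\nu$,*
$$\sum_i(u-u_h)(S_i)^2\le Cn(h^3+r_n^2),\qquad\|u_h\|^2_{H^{\nu+1}}\le C\sum_{1\le2^j\le4/h}2^{j(2\nu-1)} .$$

*Proof.* For $|z|\le1$, write $\square_zf=f(\cdot+z)+f(\cdot-z)-2f$. Then $|\square_zu|\le C|z|$, and $\square_zu$ is supported in a fixed compact set.

The function $u$ is a smooth function of $D^2=|\cdot|^2-2\Phi$, which is locally Lipschitz. Convexity gives $\square_z\Phi\ge0$. Taylor's theorem therefore gives $|\square_zu|\le C\square_z\Phi+C|z|^2$ on that compact set.

Let $\chi\ge0$ be smooth, compactly supported, and equal to one on the set. Then
$$\int\chi\,\square_z\Phi=\int\Phi\,\square_z\chi\le C|z|^2.$$
Thus $\|\square_zu\|_1\le C|z|^2$, and so $\|\square_zu\|_2^2\le C|z|^3$.

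By Plancherel's theorem, $\int(1-\cos z\cdot\xi)^2|\hat u(\xi)|^2d\xi\le C|z|^3$. The average of $(1-\cos z\cdot\xi)^2$ over $|z|\le h$ is bounded below when $|\xi|\ge1/h$. Hence
$$\int_{|\xi|\ge1/h}|\hat u(\xi)|^2d\xi\le Ch^3 .$$
Summing over dyadic shells gives the Sobolev bound. We also obtain $\|u-u_h\|_2^2\le Ch^3$.

The function $u-u_h$ is uniformly Lipschitz. For $S_i\in Q$, it follows that
$$(u-u_h)(S_i)^2\le2r_n^{-2}\int_Q(u-u_h)^2+Cr_n^2.$$
Summing over $i$ and using Assumption 4 proves the first bound. ∎

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two distributions in the model have bounded Kullback–Leibler divergence and their targets differ by $\epsilon$, then the minimax root mean squared error is at least $c\epsilon$. Throughout, the $\varepsilon_i$ are standard normal and the first distribution has $\theta=g=0$.

*The curve.* Take $U=0$, $g=0$ and $\theta(t)=cb^\beta\chi\{(t-\delta_2)/b\}$. Here $\chi$ is smooth and supported in $[-1,1]$, with $\chi(0)=1$, and $b=n^{-1/(2\beta+1)}\ge r_n$. By Assumption 4 and Lemma 2, at most $Cnb$ units satisfy $|D(S_i)-\delta_2|\le b$. The divergence is at most $Cnb^{2\beta+1}=C$. This gives the lower bound $cn^{-\beta/(2\beta+1)}$.

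*The confounder.* Take $U=0$. For $\alpha>1$, let $h=n^{-1/(2\alpha+1)}$, $\epsilon=ch^{\alpha-1}$, $\theta=\epsilon\psi$ and $g=-\epsilon u_h$. For small $c$, this distribution belongs to $\mathcal P$. By Lemma 5, the divergence is at most $C\epsilon^2nh^3\le C$. This gives the lower bound $cn^{-(\alpha-1)/(2\alpha+1)}$. For $\alpha=1$, the choice $\theta=c\psi$, $g=-cu$ has divergence zero, so the risk is bounded below.

*The field.* Under both distributions, let $U$ be Gaussian with covariance $M_\nu$ and let $g=0$. Under the second, take $\theta=\epsilon\psi$. Let $\mathbf u=(u(S_i))_i$ and
$$\Xi_h=\sum_i(u-u_h)(S_i)^2+\|u_h\|^2_{H^{\nu+1}}.$$
Splitting $u=(u-u_h)+u_h$, and using (C1) and Cauchy–Schwarz, gives
$$(a^\top\mathbf u)^2\le\Xi_h\;a^\top(\mathrm{Id}+M_\nu)a\qquad\text{for every }a.$$
The divergence $\tfrac12\epsilon^2\mathbf u^\top(\mathrm{Id}+M_\nu)^{-1}\mathbf u$ is therefore at most $\tfrac12\epsilon^2\Xi_h$. We apply Lemma 5 in three cases.

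- If $\nu>1/2$, take $h=n^{-1/(2\nu+2)}$. Then $\Xi_h\le Ch^{1-2\nu}$, which allows $\epsilon=cn^{-(\nu-1/2)/(2\nu+2)}$.
- If $\nu=1/2$, take $h=1/n$ and use $\|u-u_h\|_\infty\le Ch$. Then $\Xi_h\le C\log n$, which allows $\epsilon=c(\log n)^{-1/2}$.
- If $\nu<1/2$, the same $h$ gives $\Xi_h\le C$, which allows a constant $\epsilon$.

The three polynomial exponents equal $x/(2x+3)$ at $x=3\beta$, $x=\alpha-1$ and $x=\nu-1/2$. This function is increasing in $x$, so the largest lower bound matches the upper bound. ∎

## Web Appendix D: Proof of Theorem 3

In part (a), we may lower the smoothness indices so that $q^*<1$. In both parts, we may then take $\alpha=q^*+1<2$ and $\nu=q^*+1/2$ for the upper bound.

The profile
$$G(t)=\mathcal Gm(t)=\frac1{|B_0|}\int_{B_0}\mu(t,\gamma_x(t))\,dx$$
has bounded Hölder norm of order $\alpha$ on $I'$. Put $z(t)=\partial_\delta\mu(t,s_t)-G'(t)$. On $B_t$, Taylor's theorem gives
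$$m(s)-G(D(s))=(\text{an affine function of }s)+z(t)\{D(s)-t\}+O(h^\alpha).$$
Hence $\int\ell_t(m-G\circ D)=z(t)+O(h^{q^*})$. The first line of (2) equals $\int_IG'+O(h^3)$. By (B3),
$$\mathcal T_hm=\Theta^*-\int_I\omega\,\mathcal Ez+O(h^{q^*}).$$

If $k=1$, the integral vanishes. For general $k$, the identity $\mathcal E1=0$ gives
$$\int_I|\mathcal Ez|\le\frac Ch\int_I\int_{I_t}|z(t')-z(t)|\,dt'\,dt.$$
This tends to zero because $z$ is bounded and measurable, and translation is continuous in $L_1$.

Lemma 4 and (C3) do not use Assumption 3. They show that $\hat\Theta_h-\mathcal T_hm$ has root mean square at most
$$C\{h^{q^*}+r_nh^{-5/4}+(nh^3)^{-1/2}\}.$$
With (C4), this proves (a) and the upper bound in (b).

The confounder and field constructions of Web Appendix C, at the original values of $\alpha$ and $\nu$, lie in the present model for small $c$ and have $\Theta^*=\Theta$. They give the lower bound in (b). ∎

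## Web Appendix E: Proof of Theorem 4

We first bound the variance below. The assumptions give $r_n^2\le h^3$. For a constant $M$, (B5), (B6) with $\alpha=2$, and Lemma 4 give
$$\Big|\sum_ia_i(u-u_{Mh})(S_i)-1\Big|\le C(h^3+M^{-1}+r_n/h).$$
Fix $M$ so that the right side is eventually at most $1/2$. By Lemma 5, $\sum_i(u-u_{Mh})(S_i)^2\le Cnh^3$. Cauchy–Schwarz then gives $\sum_ia_i^2\ge c/(nh^3)$. Together with Lemma 4 and Assumption 5, this shows that
$$V:=\sum_ia_i^2E\varepsilon_i^2\asymp(nh^3)^{-1}.$$

The condition $nh^{2q+3}\to0$ implies both $h^q=o(V^{1/2})$ and $h^{1/4}\log n\to0$. By (C2)–(C4), uniformly over $\mathcal P$,
$$\hat\Theta_h-\Theta=\sum_ia_i\varepsilon_i+o_p(V^{1/2}).$$

The weights are constant within squares, so $\max_ia_i^2/\sum_ia_i^2\le1/(c_0\log^2n)$. The fourth moments of the $\varepsilon_i$ are bounded. Lyapunov's theorem therefore gives $V^{-1/2}\sum_ia_i\varepsilon_i\xrightarrow{d}N(0,1)$ along every sequence of distributions in $\mathcal P$.

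It remains to treat $\hat V$. For a square $Q\subset W$, let $\sigma_Q^2$ be the average of $E\varepsilon_i^2$ over $Q$. The sample variance of the $\varepsilon_i$ in $Q$ differs from $\sigma_Q^2$ by $O(N_Q^{-1/2})$ in $L_1$.

For two locations in the same square, $m$ differs by $O(r_n)$. The mean squared difference of $U$ is at most
$$C\int\min\{1,r_n^2|\xi|^2\}(1+|\xi|^2)^{-\nu-1}d\xi,$$
which tends to zero. The sample variance of $m+U$ in $Q$ thus tends to zero in $L_1$. Cauchy–Schwarz handles the cross term, and we obtain $\sup_QE|\hat\sigma_Q^2-\sigma_Q^2|\to0$ uniformly over $\mathcal P$. Consequently,
$$E|\hat V-V|\le\Big(\sum_ia_i^2\Big)\sup_QE|\hat\sigma_Q^2-\sigma_Q^2|=o(V).$$
Slutsky's theorem completes the proof. ∎
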